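# Passivity based coordination of networked Euler-Lagrange systems with arbitrary closed target sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group coordination, each edge of a graph must steer the relative displacement of two agents to its own target set. On graphs with cycles, nonconvex targets can trap the usual artificial springs in undesired equilibria. We show that passive dynamic edges remove this obstruction. The agents are fully actuated Euler-Lagrange systems with standard inertia bounds and a common bounded reference velocity, and the edges carry distinct labels. We construct a strictly passive spring that depends only on its own target and label. On every graph, for all closed targets that can be met simultaneously, and from every initial state, the velocities track the reference and the displacements converge to a point of the targets. The stiffness tends to zero and no rate is obtained. If the targets are finite, or are compact and can be met at interior points, a second passive spring keeps a positive stiffness and gives exponential convergence, with constants that depend on the solution. Finally, consider any class of compact targets that contains all points and segments. Locally designed edges whose storage is positive definite with respect to the target can succeed on all graphs if and only if every target in the class is convex.

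## 1. Introduction

Teams of manipulators or vehicles are often not told exactly where each member should be. Instead, each pair of neighbors is given a set of acceptable relative positions. This set is a sphere if a distance is prescribed, an annulus if the distance has lower and upper limits, and a finite set if there are several docking slots. The agents, typically Euler-Lagrange (EL) systems, have to find a configuration acceptable to all pairs while following a common motion.

For one EL system, the law of Slotine and Li (1987) makes the velocity error a strictly passive output; see also van der Schaft (2017). Arcak (2007) joined strictly passive nodes by static springs whose potentials vanish on compact target sets. The network then approaches the configurations at which the spring forces balance. To conclude that the targets are reached, one must know that the forces balance nowhere else, and this can fail when the graph has cycles. Reyes-Báez, van der Schaft and Jayawardhana (2018) proposed to use *strictly passive dynamic* springs instead. They pose the problem for arbitrary compact targets and treat the case in which each target is a point.

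Other passivity based results rely on convexity or on a particular geometry. Bürger et al. (2014) relate the steady states of passive networks to convex optimization problems. On cyclic graphs, Li et al. (2023) prove convergence for prescribed displacements and local convergence for prescribed distances. The dynamic edge controllers of Yue and Zelazo (2026) for distance constraints also converge locally. Outside this framework, global or almost global results are known for particular planar formation problems (Tian and Wang, 2013; Chen et al., 2017; Zhao et al., 2026). Duffy et al. (2013) solve finite constraint problems by a randomized algorithm without messages.

In this paper we determine which targets passive edges can reach when each edge knows only its own target. The agents are fully actuated, have bounded inertia, and know a common bounded reference velocity. The edges have distinct labels.

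- Strictly passive edges reach **every** family of closed targets that can be met simultaneously, on every graph and from every initial state (Theorem 1). We prove convergence only, without a rate or Lyapunov stability.
- For such families of finite targets, and for compact targets that can be met at interior points, passive edges give exponential convergence with solution-dependent constants (Theorem 2).
- The usual energy shaping cannot do this. If the storage of each edge is positive definite with respect to its target, then any one nonconvex compact target, combined with a suitable segment and two points, traps an open set of initial states (Theorem 3).

To our knowledge, Theorem 1 is the first solution of the passivity based coordination problem with no condition on the graph or on the shape of the targets.

Several ingredients are borrowed. An error-driven dense search goes back to Mårtensson (1985), and rapidly growing stages to Nussbaum (1983); see Chen et al. (2014) for a multi-agent use. Paying for changes of a spring from a finite reserve is the energy tank idea (Ferraguti et al., 2013). Lemma 3 rests on a sign argument of the kind used by Stewart (1989). The new step is to show that force balance alone makes unsynchronized searches wait for each other, so that they converge to an exact common solution.

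Section 2 introduces the network. Section 3 gives the design and the main theorem. Section 4 treats exponential convergence and energy shaping, and Section 5 gives examples.

## 2. Preliminaries on networked Euler-Lagrange systems

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2[0,\infty)$. The infimal distance between points or sets is $d(\cdot,\cdot)$. A superscript $\nu$ denotes a coordinate. The letter $c$ denotes positive constants that may depend on the solution but not on time. Differential inequalities hold almost everywhere.

### 2.1 Graph notation

The graph has $N$ nodes and $m$ arbitrarily oriented edges. Its incidence matrix is $\hat B$, and $B=\hat B\otimes I_n$. If $q$ stacks the positions $q_i\in\mathbb R^n$, then $z=B^\top q$ stacks the relative displacements $z_k\in\mathbb R^n$.

### 2.2 Agent dynamics

Agent $i$ obeys

$$\dot q_i=v_i,\qquad M_i(q_i)\dot v_i+C_i(q_i,v_i)v_i+g_i(q_i)=\tau_i. \tag{1}$$

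The matrix $C_i$ is formed from the Christoffel symbols, so that $\dot M_i=C_i+C_i^\top$. The following assumption is in force throughout.

**Assumption 1.** Each $M_i=M_i^\top>0$ is $C^2$, and $M_i$, $M_i^{-1}$ and the first derivatives of $M_i$ are bounded. The reference velocity $v_r=\dot q_d$ is $C^1$, bounded, and known to all agents.

### 2.3 Passivity based velocity tracking

Let $s_i=v_i-v_r$ and $x_i=q_i-q_d$. For any $K_i=K_i^\top>0$, the Slotine-Li law

$$\tau_i=M_i(q_i)\dot v_r+C_i(q_i,v_i)v_r+g_i(q_i)-K_is_i+u_i \tag{2}$$

gives, in stacked form,

$$\dot x=s,\qquad M\dot s+Cs+Ks=u,\qquad z=B^\top x. \tag{3}$$

An *edge system* has state $(z_k,\xi_k)$, input $\mu_k=\dot z_k$ and output force $f_k$. It is *passive* if there are a continuous storage $H_k(z_k,\xi_k)\ge0$ and a function $W_k(z_k,\xi_k)\geq0$ such that

$$\dot H_k\le f_k^\top\mu_k-W_k$$

holds in integral form for all inputs. It is *strictly passive* if, in addition, $W_k>0$ whenever $z_k$ is outside its target.

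Nodes and edges are interconnected by

$$\mu=B^\top s,\qquad u=-Bf. \tag{4}$$

With passive edges, the total storage $S=\frac12s^\top Ms+\sum_kH_k$ satisfies

$$S(t)+\int_0^ts^\top Ks\,dt'\le S(0). \tag{5}$$

Hence $s$ is bounded and square integrable. By Assumption 1, we also have

$$\tfrac{d}{dt}(Ms)=Gs+u,\qquad G:=C^\top-K\ \text{ bounded along each solution}. \tag{6}$$

## 3. Distributed design with dynamic edges

### 3.1 The group coordination problem

Each edge has a nonempty closed target $\mathcal A_k\subset\mathbb R^n$. The targets are *compatible* if some $z^*\in\operatorname{Im}B^\top$ has $z_k^*\in\mathcal A_k$ for all $k$. For compatible targets, the goals are:

- **(P1)** $v_i(t)-v_r(t)\to0$ for every agent;
- **(P2)** $d(z_k(t),\mathcal A_k)\to0$ for every edge.

We impose (P2) on the actual displacement. The state of a leaking spring, as used by Reyes-Báez et al. (2018), need not equal that displacement.

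The edges carry pairwise distinct labels $\omega_k>0$. Labels drawn independently from a continuous distribution are distinct almost surely. A design is *local* if edge system $k$ depends only on $\mathcal A_k$ and $\omega_k$. In particular, no edge knows the graph, the agents, the other targets or a solution $z^*$.

### 3.2 Node and edge design method

A *box* $Q\subset\mathbb R^n$ is a product of compact intervals, which may be single points. Let $\pi_Q$ be the projection onto $Q$. We use the spring potential and force

$$P(z,Q)=\sum_{\nu=1}^n\log\cosh\big(z^\nu-\pi_Q(z)^\nu\big),\qquad \psi(z,Q)=\frac{\partial P}{\partial z}=\tanh\big(z-\pi_Q(z)\big),$$

where $\tanh$ acts on each coordinate. The map $\psi$ is 1-Lipschitz in $z$. If each endpoint of $Q$ moves by at most $h$, then $P$ changes by at most $nh$, while $\psi$ and $d(Q,\mathcal A_k)$ change by at most $\sqrt n\,h$.

We also fix continuous curves $\chi_0,\chi_1,\ldots:[0,1]\to[-1,1]^n$ that vanish at $0$ and $1$ and jointly take every sequence of values. Lebesgue's space-filling construction provides them, as follows. Identify a Cantor set in $(0,1)$ with the binary sequences. Split the digit positions into infinitely many infinite groups, one for each scalar function $\chi_p^\nu$. Read each group as the binary expansion of a number $y\in[0,1]$ and assign the value $2y-1$. Then interpolate linearly on the gaps.

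The design has three steps.

**(1) Nodes.** Each agent applies (2).

**(2) Edges.** Edge $k$ uses the continuous search curve

$$\gamma_k(\vartheta)=j\,\chi_{\lfloor j\omega_k\rfloor}(\vartheta-j),\qquad j\le\vartheta\le j+1,\quad j=0,1,\ldots$$

Its rest set is the box $Q_k(\theta,\ell)=\prod_\nu[a_-^\nu,a_+^\nu]$, whose endpoints are widened Lipschitz envelopes of $\gamma_k$:

$$a_+^\nu=\max_{\vartheta\ge0}\big\{\gamma_k^\nu(\vartheta)-\ell|\vartheta-\theta|\big\}+\frac1\ell,\qquad a_-^\nu=\min_{\vartheta\ge0}\big\{\gamma_k^\nu(\vartheta)+\ell|\vartheta-\theta|\big\}-\frac1\ell .$$

The internal state $(\theta_k,\ell_k)$ ranges over $\mathcal D=\{2\le\theta\le\ell\}$. With $Q_k=Q_k(\theta_k,\ell_k)$, the edge system is

$$\begin{aligned}
\dot z_k&=\mu_k, & f_k&=\ell_k^{-3}\,\psi(z_k,Q_k),\\
\dot\ell_k&=e^{-\ell_k^4}, & \dot\theta_k&=e^{-\ell_k^3\theta_k}\min\big\{1,\ |f_k|^2+d(Q_k,\mathcal A_k)\big\}.
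\end{aligned} \tag{7}$$

**(3) Interconnection.** Nodes and edges are coupled by (4).

**Remark 1.** System (7) is a time-invariant spring with bounded force. Its rest set creeps along $\gamma_k$ while the spring is loaded or the rest set misses the target. The state $\ell_k$ slowly sharpens the rest set. The edge measures only $z_k$ and receives no signal from other edges.

**Lemma 1.**

(i) For any $z^*\in\mathbb R^{nm}$ and every sufficiently large integer $j$, some $\theta^*\in[j,j+1]$ satisfies $\gamma_k(\theta^*)=z_k^*$ for all $k$.

(ii) If $|\vartheta-\theta|\le\ell^{-2}$, then $\gamma_k(\vartheta)\in Q_k(\theta,\ell)$.

(iii) If $\theta\to\bar\theta<\infty$ and $\ell\to\infty$, then $a_\pm^\nu\to\gamma_k^\nu(\bar\theta)$.

(iv) The endpoints are locally Lipschitz on $\{\theta>0,\ \ell>1\}$. On $\mathcal D$ they are $\ell$-Lipschitz in $\theta$ and 5-Lipschitz in $\ell$.

*Proof.* For large $j$, the integers $\lfloor j\omega_k\rfloor$ are distinct and $z_k^*/j\in[-1,1]^n$. This gives (i). For (ii), note that $a_+^\nu\ge\gamma_k^\nu(\vartheta)-\ell\cdot\ell^{-2}+\ell^{-1}$, and argue likewise for $a_-^\nu$.

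Since $|\gamma_k^\nu(\vartheta)|\le\vartheta$, the extrema are attained when $\ell>1$. Comparing an extremizer $\vartheta$ with the candidate $\theta$ gives $\ell|\vartheta-\theta|\le\vartheta+\theta\le2\theta+|\vartheta-\theta|$. Therefore

$$|\vartheta-\theta|\le 2\theta/(\ell-1),$$

and the right side is at most $4$ on $\mathcal D$. For a maximizer, $\gamma_k^\nu(\theta)\le a_+^\nu\le\gamma_k^\nu(\vartheta)+1/\ell$, and similarly for a minimizer. Continuity of $\gamma_k$ gives (iii). Finally, each expression in braces is $\ell$-Lipschitz in $\theta$ and $|\vartheta-\theta|$-Lipschitz in $\ell$, which gives (iv). ∎

**Proposition 1.** The set $\mathcal D$ is forward invariant, and (7) is strictly passive with storage

$$H_k=\ell_k^{-3}P(z_k,Q_k)+nT_k,\qquad T_k=(6\ell_k-\theta_k)/\ell_k^2>0 .$$

Moreover, $T_k$ is nonincreasing and $|\dot f_k|\le|\mu_k|-\sqrt n\,\dot T_k$.

*Proof.* We drop the index $k$. Both $\theta$ and $\ell$ are nondecreasing, and $\dot\theta\le\dot\ell$ whenever $\theta\ge\ell$. Hence $\mathcal D$ is invariant. On $\mathcal D$,

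$$\dot T=-\ell^{-2}\dot\theta-(6\ell^{-2}-2\theta\ell^{-3})\dot\ell\le-\ell^{-2}(\dot\theta+4\dot\ell).$$

By Lemma 1(iv), the endpoints of $Q$ move with speed at most $\ell\dot\theta+5\dot\ell$. Since $P\geq0$ and $\ell\ge2$,

$$\dot H\le f^\top\mu+n\ell^{-3}(\ell\dot\theta+5\dot\ell)+n\dot T\le f^\top\mu-n\ell^{-2}e^{-\ell^4}.$$

Similarly,

$$|\dot f|\le|\mu|+\sqrt n\,\ell^{-3}(\ell\dot\theta+5\dot\ell)+3\sqrt n\,\ell^{-4}\dot\ell\le|\mu|-\sqrt n\,\dot T. \qquad ∎$$

### 3.3 Convergence analysis of the interconnected system

Lemmas 2 and 4 concern a solution of (3), (4) on $[0,\infty)$ with passive edges. We first show that the *net* force on the nodes is square integrable.

**Lemma 2.** Suppose that $u$ is bounded and locally absolutely continuous, with $|\dot u|\le c|s|+\rho$ for some nonnegative $\rho\in L^1$. Then $u\in L^2$, $u\to0$ and $s\to0$.

*Proof.* By (6) and the boundedness of $s$,

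$$\tfrac d{dt}(u^\top Ms)=|u|^2+u^\top Gs+\dot u^\top Ms\ge\tfrac12|u|^2-c|s|^2-c\rho .$$

The function $u^\top Ms$ is bounded and $s\in L^2$, so $u\in L^2$. By (3) and the hypothesis, $s$ and $u$ are uniformly continuous. Barbalat's lemma completes the proof. ∎

Next, springs whose boxes contain a common solution cannot balance each other. Their load must come from the net force or from the remaining edges.

**Lemma 3.** There is a constant $c_0$, depending only on $B$, with the following property. Let $z,z^*\in\operatorname{Im}B^\top$ and $f\in\mathbb R^{nm}$. Let $R$ be a set of edges such that, for each $k\in R$, $f_k=w_k\psi(z_k,Q_k)$ with $w_k>0$ and $z_k^*\in Q_k$. Then

$$\sum_{k\in R}|f_k|^2\le c_0\Big(|Bf|^2+\sum_{k\notin R}|f_k|^2\Big). \tag{8}$$

*Proof.* Only finitely many sign patterns in $\{-,0,+\}^{nm}$ occur in $\operatorname{Im}B^\top$. For each of them, fix a vector $y$ such that $B^\top y$ has this pattern and all its nonzero entries have modulus at least one. Let $c_1$ bound the norms of these vectors.

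Let $f_R$ be $f$ with the blocks outside $R$ set to zero. If $k\in R$ and $f_k^\nu>0$, then $z_k^\nu$ exceeds the upper endpoint of $Q_k$, so $(z_k-z_k^*)^\nu>0$. The same holds with the signs reversed. Taking the vector $y$ that belongs to the pattern of $z-z^*$, we obtain

$$|f_R|\le\sum_{k\in R}\sum_\nu|f_k^\nu|\le f_R^\top B^\top y\le c_1|Bf_R| .$$

Now use $Bf_R=Bf-B(f-f_R)$. ∎

The last lemma applies once the boxes have settled.

**Lemma 4.** Let $\bar Q_1,\dots,\bar Q_m$ be fixed compatible boxes, let $w_k>0$, and put $U(x)=\sum_kw_kP(z_k,\bar Q_k)$. Suppose that for large $t$

$$u=-\varepsilon(t)\big(\nabla U(x)+\eta(t)\big),$$

where $\varepsilon$ is $C^1$, $0<\varepsilon\le1$, $\dot\varepsilon/\varepsilon\to0$, $\int^\infty\varepsilon\,dt=\infty$ and $\eta\to0$. Then $U\to0$. If $\varepsilon\equiv1$ and $\eta\equiv0$, then $s$ tends to zero and $x$ tends to a limit, both exponentially.

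*Proof.* Put $F=\nabla U$, so that $|\dot F|\le c|s|$. From $\tanh^2r=1-e^{-2\log\cosh r}$ we get

$$\tfrac12\min\{1,\log\cosh r\}\le\tanh^2r\le2\log\cosh r .$$

Lemma 3, with $R$ the set of all edges, therefore gives

$$c^{-1}\min\{1,U\}\le|F|^2\le cU. \tag{9}$$

Let $V_0=\frac1{2\varepsilon}s^\top Ms+U$ and $\kappa=\lambda_{\min}(K)$. For large $t$, (3), (6) and Young's inequality give

$$\dot V_0=-\frac1\varepsilon s^\top\Big(K+\frac{\dot\varepsilon}{2\varepsilon}M\Big)s-s^\top\eta\le-\frac\kappa{2\varepsilon}|s|^2+c\varepsilon|\eta|^2,$$

$$\tfrac d{dt}(F^\top Ms)=\dot F^\top Ms+F^\top Gs-\varepsilon F^\top(F+\eta)\le-\frac\varepsilon2|F|^2+\frac c\varepsilon|s|^2+\varepsilon|\eta|^2 .$$

By (9), $|F^\top Ms|\le cV_0$. For small $\alpha>0$, the function $V=V_0+\alpha F^\top Ms$ thus lies between $V_0/2$ and $2V_0$. For some $\beta>0$ it satisfies

$$\dot V\le-\frac\kappa{4\varepsilon}|s|^2-\frac{\alpha\varepsilon}2|F|^2+c\varepsilon|\eta|^2\le-\varepsilon\big(\beta\min\{1,V\}-c|\eta|^2\big).$$

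Fix $a\in(0,1)$. For large $t$ we have $\dot V\le-\varepsilon\beta a/2$ whenever $V\ge a$. As $\int^\infty\varepsilon\,dt=\infty$, eventually $V\le a$. Hence $V\to0$. In the special case, $\dot V\le-\beta V$ once $V\le1$, and $|\dot x|^2=|s|^2\le cV$. ∎

**Theorem 1.** Consider any graph with distinct edge labels and any nonempty closed targets. Under Assumption 1, every solution of (1), (2), (4), (7) exists for all $t\ge0$ and satisfies (P1). Moreover:

(a) if the targets are compatible, then all $\theta_k$ are bounded and each $z_k(t)$ converges to a point of $\mathcal A_k$;

(b) if they are not compatible, then $\theta_k(t)\to\infty$ for at least one edge.

*Proof.* The closed loop is locally Lipschitz in the state. By Proposition 1 and (5), $s$ is bounded, and $0\le\dot\theta_k,\dot\ell_k\le1$. Hence solutions are global. By Proposition 1, Lemma 2 applies with $\rho=-c\sum_k\dot T_k$. This gives (P1) and $\|u\|_2<\infty$.

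*Step 1: the states $\ell_k$ agree asymptotically.* They solve one autonomous scalar equation and tend to infinity. Let $\ell$ be the one with the smallest initial value. Then $\ell_k(t)=\ell(t+h_k)$ for constants $h_k\ge0$, so

$$0\le\ell_k-\ell\le h_ke^{-\ell^4}.$$

As $\theta_k\le\ell_k$, it follows that $(\ell_k^3-\ell^3)\theta_k\to0$. Let $D_k$ denote the minimum in (7). For all large $t$ we therefore have

$$\ell_k\le\ell+1,\qquad\ell_k^2\le2\ell^2,\qquad|f_k|^2\le D_k,\qquad\tfrac12e^{-\ell^3\theta_k}D_k\le\dot\theta_k\le e^{-\ell^3\theta_k}D_k. \tag{10}$$

The substitution $dt=e^{\ell^4}d\ell$ also shows that

$$\int^\infty\ell^{-6}e^{-a\ell^3}\,dt=\infty\qquad\text{for every }a\ge0. \tag{11}$$

*Step 2: for compatible targets, the $\theta_k$ are bounded.* Fix $z^*\in\operatorname{Im}B^\top$ with $z_k^*\in\mathcal A_k$. Take $t_0$ so large that (10) holds for $t\ge t_0$, that Lemma 1(i) applies to all $j\ge\ell(t_0)$, and that

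$$c_0e^{-\lambda/4}\big(\|u\|_2^2+2m(\lambda+4)\big)<\frac1{4\lambda^2}\qquad\text{for all }\lambda\ge\ell(t_0). \tag{12}$$

Choose $\theta^*\in[\ell(t_0)+2,\ \ell(t_0)+4]$ with $\gamma_k(\theta^*)=z_k^*$ for all $k$. Then $\theta_k(t_0)\le\theta^*-1$. We claim that no edge ever reaches $\theta^*$.

Suppose otherwise. Let $t_2$ be the first time at which some edge $p$ reaches $\theta^*$. Put $\delta(t)=1/(4\ell(t)^2)$, and let $t_1\in(t_0,t_2)$ be the last time before $t_2$ at which $\theta_p=\theta^*-\delta$. On $[t_1,t_2]$ we have $\theta_p\ge\theta^*-\delta$, and $\theta_k\le\theta^*$ for all $k$. On this interval define

$$R(t)=\{k:\ \theta_k(t)\ge\theta^*-2\delta(t)\}.$$

For $k\in R$ we have $|\theta_k-\theta^*|\le2\delta\le\ell_k^{-2}$, so $z_k^*\in Q_k$ by Lemma 1(ii). Thus Lemma 3 applies to $R$. Also $p\in R$, so $d(Q_p,\mathcal A_p)=0$ and $D_p\le|f_p|^2$. By (8) and (10),

$$\dot\theta_p\le e^{-\ell^3\theta_p}|f_p|^2\le c_0e^{-\ell^3\theta_p}\Big(|u|^2+2\sum_{k\notin R}e^{\ell^3\theta_k}\dot\theta_k\Big).$$

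For $k\notin R$ we have $\ell^3(\theta_p-\theta_k)\ge\ell^3\delta=\ell/4$. Clearly also $\ell^3\theta_p\ge\ell/4$. With $\lambda=\ell(t_1)$, we conclude that on $[t_1,t_2]$

$$\dot\theta_p\le c_0e^{-\lambda/4}\Big(|u|^2+2\sum_{k=1}^m\dot\theta_k\Big). \tag{13}$$

Over this interval, $\theta_p$ increases by exactly $\delta(t_1)=1/(4\lambda^2)$. Each $\theta_k$ increases by at most $\theta^*\le\lambda+4$. Integrating (13) therefore contradicts (12), and the claim follows.

*Step 3: if the $\theta_k$ are bounded, their limits define a solution.* This step does not assume compatibility. Each $\theta_k$ increases to a limit $\bar\theta_k$. By Lemma 1(iii), $Q_k$ shrinks to the point $b_k=\gamma_k(\bar\theta_k)$. Put $a=\max_k\bar\theta_k$ and

$$r_k=|\psi(z_k,Q_k)|^2+d(Q_k,\mathcal A_k).$$

Since $D_k\ge\ell_k^{-6}\min\{1,r_k\}$, (10) gives, for large $t$,

$$\sum_k\dot\theta_k\ge\tfrac1{16}\,\ell^{-6}e^{-a\ell^3}\sum_k\min\{1,r_k\}.$$

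The left side is integrable. By (11), there is a sequence of times tending to infinity along which all $r_k$ tend to zero. As $\mathcal A_k$ is closed, $b_k\in\mathcal A_k$. Along the same sequence $z\to b$, so $b\in\operatorname{Im}B^\top$. In particular, the targets are compatible, which proves (b).

*Step 4: convergence.* For compatible targets, Steps 2 and 3 provide the point $b$. Take $\bar Q_k=\{b_k\}$, $w_k=1$ and $\varepsilon=\ell^{-3}$ in Lemma 4. Since $\ell_k/\ell\to1$ and $Q_k$ shrinks to $b_k$,

$$\ell^3f_k-\psi(z_k,\{b_k\})\to0 .$$

Hence $u=-\varepsilon(\nabla U+\eta)$ with $\eta\to0$. Moreover, $\dot\varepsilon/\varepsilon=-3\dot\ell/\ell\to0$, and $\int^\infty\varepsilon\,dt=\infty$ by (11). Lemma 4 gives $U\to0$, that is, $z\to b$. ∎

**Remark 2.** The proof uses $z=B^\top x$, but no property of $B$ other than being constant. We may therefore add an edge between agent 1 and the reference, with displacement $q_1-q_d$ and target $\{0\}$. For compatible targets on a connected graph, every $q_i-q_d$ then tends to a constant offset, and the offset of agent 1 is zero. Only this agent needs the reference position.

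## 4. Two other classes of passive edges

### 4.1 Exponentially convergent coordination

The stiffness $\ell_k^{-3}$ in (7) tends to zero. This can be avoided when the search can be restricted to countably many boxes. Let $\mathcal A_k$ be compact with diameter $d_k$, and let edge $k$ hold a list of boxes $Q_{k,0},Q_{k,1},\ldots\subset\mathcal A_k$. Repetitions are allowed.

**Assumption 2.** There is a compatible selection of one box from each list.

Each edge can build a suitable list from its own target in the following cases.

- The targets are compatible and each is a finite union of boxes, for instance a finite set. List these boxes.
- Some $z^*\in\operatorname{Im}B^\top$ has every $z_k^*$ in the interior of $\mathcal A_k$. List the boxes in $\mathcal A_k$ with rational vertices. This covers any compatible compact targets once they are enlarged by a positive tolerance.

Let $p_0,p_1,\ldots$ be a fixed enumeration of the polynomials with rational coefficients. For integers $j\geq0$ set

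$$\hat Q_k(j)=Q_{k,\lfloor|p_j(\omega_k)|\rfloor},$$

and extend $\hat Q_k$ to $[0,\infty)$ by linear interpolation of the endpoints. Let $\sigma$ be the continuous function that equals $j$ on $[4j,4j+3]$ and is affine in between. Put $J=\bigcup_{j\ge0}[4j+1,4j+2]$. The edge has one internal state $\theta_k\ge0$. With $\sigma_k=\sigma(\theta_k)$, it is given by

$$\dot z_k=\mu_k,\qquad f_k=\frac{\psi(z_k,\hat Q_k(\sigma_k))}{(1+\sigma_k)^2},\qquad\dot\theta_k=e^{-\theta_k^2}\big(|f_k|^2+d(\theta_k,J)\big). \tag{14}$$

**Theorem 2.** System (14) is passive. Suppose that Assumptions 1 and 2 hold and that the labels are distinct. Along every solution of (1), (2), (4), (14), each edge becomes in finite time a fixed spring of positive stiffness, with rest set contained in $\mathcal A_k$. The velocity errors tend to zero and each $z_k$ tends to a point of $\mathcal A_k$. Both converge exponentially, with constants that may depend on the solution.

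*Proof.* The endpoints of $\hat Q_k$ are $d_k$-Lipschitz, and $\sigma_k$ is nondecreasing. Hence

$$H_k=\frac{P(z_k,\hat Q_k(\sigma_k))}{(1+\sigma_k)^2}+\frac{nd_k}{1+\sigma_k}$$

satisfies $\dot H_k\le f_k^\top\mu_k$. Solutions are global because $s$ and $\dot\theta_k$ are bounded. Furthermore,

$$|\dot f_k|\le|\mu_k|+\sqrt n\,(d_k+2)(1+\sigma_k)^{-2}\dot\sigma_k ,$$

and the last term is integrable. Lemma 2 gives $u\in L^2$.

Let the boxes $Q_{k,i_k}$ be compatible. By interpolation and density, infinitely many rational polynomials satisfy $i_k<p(\omega_k)<i_k+1$ for all $k$. So there are arbitrarily large $j$ with $\hat Q_k(j)=Q_{k,i_k}$ for all $k$. Take such a $j$ with $4j+1>\max_k\theta_k(0)$.

Suppose that some edge reaches $4j+2$, and let $t_2$ be the first time this happens. On $[0,t_2]$, let $R(t)=\{k:\theta_k(t)\ge4j+1\}$. The edges in $R$ use the compatible boxes and have $d(\theta_k,J)=0$. With $E(\theta)=\int_0^\theta e^{r^2}dr$, we have $\frac d{dt}E(\theta_k)\ge|f_k|^2$, with equality for $k\in R$. In particular, the integral of $|f_k|^2$ over the times at which $k\notin R$ is at most $E(4j+1)$. Integrating (8) over $[0,t_2]$ gives

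$$E(4j+2)-E(4j+1)\le c_0\big(\|u\|_2^2+mE(4j+1)\big).$$

This fails for large $j$, because $E(\theta)\le\theta e^{\theta^2}$ and $E(\theta+1)\ge\frac12e^{(\theta+1/2)^2}$. Hence each $\theta_k$ has a finite limit $\bar\theta_k$.

By (14), $|f_k|^2+d(\theta_k,J)$ is then integrable, so $\bar\theta_k\in J$. The function $\sigma$ is constant and integer valued near each point of $J$. After a finite time, therefore, $f_k=w_k\psi(z_k,\bar Q_k)$ with fixed $w_k>0$ and a fixed box $\bar Q_k\subset\mathcal A_k$.

Since $f\in L^2$, the vector $z$ approaches the compact set $\prod_k\bar Q_k$ along a sequence of times. These boxes are thus compatible. Lemma 4 with $\varepsilon\equiv1$ and $\eta\equiv0$ completes the proof. ∎

### 4.2 Energy-shaping coordination

The springs (7) and (14) can be far from their targets while storing arbitrarily little energy. Conventional designs exclude this.

**Definition 1.** A passive edge system with state space $\mathbb R^n\times\Xi$ is *energy shaping* for a compact set $\mathcal A$ if it has a continuous storage $H\ge0$ such that

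$$\inf_\xi H(z,\xi)=0\ \text{ for all }z\in\mathcal A,\qquad\inf\{H(z,\xi):d(z,\mathcal A)=r\}>0\ \text{ for all }r>0 .$$

This includes every static spring whose potential is $C^1$ and nonnegative on $\mathbb R^n$ with zero set $\mathcal A$, with or without a parallel damper. It also allows arbitrary internal dynamics. Part (a) of the next theorem is a standard convexity argument, included to make the characterization complete.

**Theorem 3.** Let Assumption 1 hold and let the nodes use (2). Let $\mathfrak A$ be a class of nonempty compact subsets of $\mathbb R^n$ that contains all points and segments.

(a) If every member of $\mathfrak A$ is convex, then the energy-shaping springs $f_k=z_k-\pi_{\mathcal A_k}(z_k)$ achieve (P1) and (P2). This holds on every graph, for all compatible targets in $\mathfrak A$, and from every initial state.

(b) If some member of $\mathfrak A$ is not convex, then every local design by energy-shaping edges fails on a cycle of four agents. That is, there are compatible targets in $\mathfrak A$ and a nonempty open set of initial states from which no solution satisfies (P2).

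*Proof.* (a) The storage is $\frac12d(z_k,\mathcal A_k)^2$, so $z$ is bounded by (5). The forces are Lipschitz in $z$, and Lemma 2 gives $s\to0$ and $u\to0$. Fix a solution $z^*$ and write $z-z^*=B^\top y$ with $y(t)$ bounded. The projection inequality gives

$$\sum_kd(z_k,\mathcal A_k)^2\le f^\top(z-z^*)=-u^\top y\to0 .$$

(b) Let $\mathcal A\in\mathfrak A$ be nonconvex. As it is closed, it contains points $a\ne a'$ such that the open segment between them misses $\mathcal A$. Put

$$e=\frac{a'-a}{|a'-a|},\qquad\bar a=\frac{a+a'}2,\qquad r=\tfrac14d(\bar a,\mathcal A),$$

so that $0<r\le|a'-a|/8$. Orient the cycle so that $\operatorname{Im}B^\top=\{z:z_1=z_2-z_3+z_4\}$, and fix the labels. We use the targets

$$\mathcal A_1=\mathcal A,\qquad\mathcal A_2=[a,a'],\qquad\mathcal A_3=\{\lambda_3e\},\qquad\mathcal A_4=\{\lambda_4e\},$$

with $\lambda_3$ and $\lambda_4$ still to be chosen.

Call $\inf\{H_k:d(z_k,\mathcal A_k)=r\}$ the *barrier* of edge $k$. By locality, the four barriers have the form $\beta_1$, $\beta_2$, $\beta_3(\lambda_3)$ and $\beta_4(\lambda_4)$, and all are positive. Since $[0,1]$ is uncountable, there is a positive $\beta\le\min\{\beta_1,\beta_2\}$ for which the set

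$$\Lambda=\{\lambda\in[0,1]:\ \beta_3(\lambda)\ge\beta,\ \beta_4(\lambda)\ge\beta\}$$

is infinite. It then contains arbitrarily close pairs of points. Choose $\xi_1$ with $H_1(a',\xi_1)<\beta/4$. By continuity, we can choose $\lambda_3,\lambda_4\in\Lambda$ such that $h=\lambda_3-\lambda_4$ satisfies $0<h<r$ and $H_1(a'-he,\xi_1)<\beta/4$.

These targets are compatible: take $z_1=a$ and $z_2=a+he$. Every configuration that meets them has $z_1\in\mathcal A\cap[a-he,a'-he]\subset[a-he,a]$, and hence

$$e^\top(z_1-\bar a)<0. \tag{15}$$

Now consider the open set of states defined by

$$S<\beta,\qquad d(z_k,\mathcal A_k)<r\ \text{ for all }k,\qquad e^\top(z_1-\bar a)>0. \tag{16}$$

It is nonempty. Indeed, take $s=0$, $z=(a'-he,\,a',\,\lambda_3e,\,\lambda_4e)$, and internal states with $H_k<\beta/4$.

We check that (16) persists along solutions. The first condition persists by (5). The second persists because $S$ stays below every barrier. The second condition for $k=2,3,4$ places $z_1$ at distance less than $3r$ from the line through $a$ and $a'$. If $e^\top(z_1-\bar a)$ vanished, we would have $|z_1-\bar a|<3r$ and $d(z_1,\mathcal A)<r$, contradicting $d(\bar a,\mathcal A)=4r$. So the third condition persists as well.

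Along such a solution $z$ is bounded. If (P2) held, a limit point of $z$ would meet all the targets and satisfy $e^\top(z_1-\bar a)\ge0$, contrary to (15). ∎

## 5. Examples

**A frustrated triangle.** Let $n=1$ and $z_1+z_2+z_3=0$, with targets $\{\pm3\}$, $\{\pm6\}$ and $\{\pm9\}$. The solutions are $\pm(3,6,-9)$. For the static potentials $\frac12d(z_k,\mathcal A_k)^2$, the point $(1,-8,7)$ is a strict local minimum of the total potential. All three forces there equal $-2$, so they cancel at the nodes. With the edges (14), the network converges exponentially to a solution from this state and from every other one.

On a cycle with integer targets $\{\pm n_k\}$, compatibility is the NP-complete partition problem (Karp, 1972). Short transients should therefore not be expected from any design of this generality.

**Distance constraints.** Let $\mathcal A_k=\{z:|z|=r_k\}$, where the lengths $r_k$ can be realized in $\mathbb R^n$. Theorem 1 gives convergence to a realization from every initial configuration, including collinear and coincident ones. No rigidity or genericity is needed, and no realization has to be known. The displacements are measured in common coordinates, and collisions during the transient are not excluded.

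**The role of the labels.** Place identical agents and identical edge systems on a cyclically oriented four-cycle, with $n=1$ and all targets equal to $\{-1,1\}$. These targets are compatible. Start all agents in the same state, and likewise all edges. If solutions are unique, symmetry forces $z\equiv0$. Hence convergence from every initial state requires some way of telling the edges apart.

## 6. Conclusions

For EL agents under Assumption 1 and edges with distinct labels, locally designed strictly passive edges solve the group coordination problem for all compatible closed targets. Neither cycles nor the shape of the targets is an obstacle. The restriction to convex targets comes from requiring the storage of each edge to be positive definite with respect to its target.

These are solvability results. The searches in (7) and (14) can be extremely slow, the stiffness in (7) vanishes asymptotically, and we have not established Lyapunov stability or robustness to persistent disturbances.
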